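\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\defemph}[1]{\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\newtheorem{pr}{Proposition}
\newtheorem{thm}[pr]{Theorem}
\newtheorem{lm}[pr]{Lemma}
\newtheorem{df}[pr]{Definition}

\title{Tight Synchronization Bounds for\\Dynamic Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic averaging lets $k$ online learners work in isolation until one of them is more than $\sqrt\Delta$ away from the last common model. Its known communication bound is proportional to the distance the learners travel, which can grow like $\sqrt T$ over $T$ rounds even on realizable data from a fixed distribution. We determine how often the protocol really synchronizes. If the serial bound on the squared loss is $\rho^2\Delta$ and the input distribution is constant on each of $m$ time intervals, then the worst-case expected number of synchronizations is
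\[
\Theta\Bigl(k\rho^2+\rho\sqrt{m\Lambda}+\frac{\rho^2}{k}\sqrt\Lambda\Bigr),\qquad \Lambda=\log_2\frac{2T}{m}\enspace .
\]
The upper bound is dimension-free. It covers all convex projection updates and extends to stochastic gradient descent on smooth nonnegative convex losses. The lower bound holds for passive aggressive updates on realizable data, once $\rho$ exceeds a constant and $T$ exceeds a polynomial in $k\rho$. On realizable data from a fixed distribution, the true dependence on the horizon is therefore $\sqrt{\log T}$.
\end{abstract}

\section{Introduction}
We study a system of $k$ online learners, each serving its own data stream, whose models are kept close to each other by \defemph{dynamic averaging}~\citep{kamp2014}. Every learner compares its model with the last common one, and all models are averaged as soon as one of them has moved too far. Periodic averaging communicates in proportion to the time horizon $T$. The appeal of the dynamic protocol is that it should fall silent when the data stop changing and there is little left to learn.

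Earlier analysis supports this only in part. \citet{kamp2019} bound the number of synchronizations by the total length of all updates, and hence by the cumulative loss. This argument assumes that every update points straight away from the common model. It cannot distinguish a fixed input distribution from one that changes in every round, and for passive aggressive updates on realizable data it gives order $\sqrt T$ in both cases.

In this paper we ask whether the protocol does fall silent. We show that it nearly does, but not quite: on realizable data from a fixed distribution the worst-case number of synchronizations grows like $\sqrt{\log T}$. More generally, we determine this number up to absolute constants as a joint function of the horizon, the number of learners, the threshold, the serial loss bound and the number of distribution changes.

\section{Loss and Synchronization Bounds for Dynamic Averaging}
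Models lie in a Euclidean space $W$ of arbitrary dimension. All learners start from the same model $w_1$, which is also the first \defemph{reference vector} $r$. In round $t\in[T]$, learner $l\in[k]$ draws an input $z_{t,l}\sim\cD_t$, independently of all other inputs, and computes $u_{t,l}=\varphi(z_{t,l},w_{t,l})$ with an update rule $\varphi$. If all \defemph{local conditions} $\|u_{t,l}-r\|^2\le\Delta$ hold, then $w_{t+1,l}=u_{t,l}$. Otherwise a \defemph{synchronization} sets $r$ and every $w_{t+1,l}$ to the average $\overline u_t$. This is the protocol with full synchronization analyzed by~\citet{kamp2019}. We write $V$ for the number of synchronizations, so that $\Theta(kV)$ models are transmitted. The local conditions, which come from geometric monitoring~\citep{sharfman2007}, certify that the \defemph{divergence} $\delta(\bu_t)=\frac1k\sum_l\|u_{t,l}-\overline u_t\|^2$ is at most $\Delta$.

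The sequence $\cD_1,\dots,\cD_T$ is fixed in advance and is constant on each of at most $m\in[T]$ intervals, called \defemph{pieces}. Thus $m=1$ is a static distribution and $m=T$ allows arbitrary drift. We consider the following update rules.

\begin{df}
An update rule $\varphi$ is \defemph{regular} for a loss $q\ge0$ if, for every input $z$, the function $q(z,\cdot)$ is convex, the map $\varphi(z,\cdot)$ is nonexpansive, and for all $w,y\in W$ we have $\|\varphi(z,w)-w\|^2\le q(z,w)$ and
\begin{equation}\label{eq:step}
\|\varphi(z,w)-y\|^2\le\|w-y\|^2-\tfrac12q(z,w)+2q(z,y)\enspace .
\end{equation}
The \defemph{hardness} of the learning problem is
\[
H=\inf_{y\in W}\Bigl(\|w_1-y\|^2+\sum_{t=1}^T\E_{z\sim\cD_t}\,q(z,y)\Bigr)\enspace .
\]
\end{df}

Summing~\eqref{eq:step} shows that a serial learner with one input per round has expected cumulative $q$-loss at most $4H$. This is the usual form of the squared loss bound for passive aggressive updates~\citep{crammer2006}. If the problem is \defemph{realizable}, i.e., some $w^*$ has zero loss on all inputs, then $H\le\|w_1-w^*\|^2$ for every $T$.

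All loss-proportional convex update rules of~\citet{kamp2019} are regular. They have the form $\varphi(z,w)=w+\tau_z(\pi(w)-w)$, where $\tau_z\in(0,1]$ and $\pi$ is the projection onto a closed convex set $\Gamma_z$. Put $d(w)=\dist(w,\Gamma_z)$ and $q(z,w)=\tau_zd(w)^2$. From $\ip{w-\pi(w)}{\pi(w)-\pi(y)}\ge0$ we get $\ip{w-\pi(w)}{w-y}\ge d(w)^2-d(w)d(y)$. Hence
\[
\|\varphi(z,w)-y\|^2\le\|w-y\|^2-\tau_zd(w)^2+2\tau_zd(w)d(y)\enspace ,
\]
which implies~\eqref{eq:step}. The other requirements are standard properties of projections. For half-spaces and $\tau_z=1$ this is the \defemph{passive aggressive update}, $d$ is the normalized hinge loss, and $q$ is its square.

Stochastic gradient descent on a nonnegative convex $\beta$-smooth loss $f$ with step size $\eta\le1/(2\beta)$ is regular as well, with $q=2\eta f$. Here~\eqref{eq:step} follows from convexity and the self-bounding property $\|\nabla f\|^2\le2\beta f$ (cf.~\citealp{srebro2010}).

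To our knowledge, the best previous bound on $V$ is that of~\citet{kamp2019}, which~\citet{kamp2016} also prove for kernel models. It rests on the inequality
\begin{equation}\label{eq:old}
V\le\frac1{\sqrt\Delta}\sum_{t,l}\|u_{t,l}-w_{t,l}\|\enspace .
\end{equation}
The right-hand side can be large on a static realizable problem. Take passive aggressive updates, the uniform distribution on the $T$ half-spaces $\{w\in\R^T:w^{(i)}\le0\}$, and an initial model with all coordinates equal to $\rho\sqrt{\Delta/T}$. Then $H\le\rho^2\Delta$. Each coordinate of the average model shrinks in expectation by the factor $1-1/T$ per round, so the right-hand side of~\eqref{eq:old} has expectation at least $(1-1/e)k\rho\sqrt T$. A better bound must therefore measure net displacement rather than path length.

\section{An Upper Bound on the Number of Synchronizations}
For the noise-free gradient flow of a convex function, the classical bound on $\int t\|\dot x_t\|^2\,dt$ (see~\citealp{brezis1973}) and the Cauchy--Schwarz inequality give a path of length $\bigO(\sqrt{\log T})$ between times $1$ and $T$. For quadratics in high dimension, \citet{gupta2021} show that the worst-case path length is of the order of the square root of the logarithm of the condition number. We borrow the idea of applying Cauchy--Schwarz across logarithmically many scales. The new difficulty is that a random input can make a learner that has slowed down fast again. Fluctuations of such stochastic iterations have been bounded under compactness assumptions~\citep{neri2026}, whereas we need a dimension-free count with the right dependence on $k$.

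By rescaling we assume $\Delta=1$ in all proofs. Throughout this section $\varphi$ is regular and $H\le\rho^2$. The symbol $\lesssim$ hides absolute constants. We write $\E_t$ for the expectation given the inputs before round $t$, and stopping times refer to this filtration. For a configuration $\by\in W^k$ let
\[
|\by|^2=\frac1k\sum_l\|y_l\|^2,\qquad F_t(\by)=\frac1k\sum_l\E_{z\sim\cD_t}\,q(z,y_l)\enspace .
\]
By~\eqref{eq:step} and $H<\infty$, the function $F_t$ is finite. Averaging is an orthogonal projection for $|\cdot|$, and by convexity it does not increase $F_t$. Let $q_t=F_t(\bw_t)$ be the current expected loss and let $x_t=\frac1k\sum_lw_{t,l}$ be the average model.

The \defemph{shadow} started at a stopping time $s$ is the configuration $\by_t$, $t\ge s$, that begins as $\by_s=\bw_s$, is never updated, and is averaged whenever the protocol synchronizes. Put $Z_t=|\bw_t-\by_t|^2$. The average of the shadow is always $x_s$, so $\|x_t-x_s\|^2\le Z_t$.

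\begin{lm}\label{lm:basic}
\textup{(a)} We have $\E\sum_tq_t\le4\rho^2$. The sum of $\delta(\bu_t)$ over the rounds with a synchronization has expectation at most $2\rho^2$.

\textup{(b)} The process $Z_t+\frac12\sum_{s\le j<t}q_j-2(t-s)q_s$ is a supermartingale as long as the rounds in $[s,t)$ lie in one piece. In particular, if $s'\ge s$ is a stopping time and $[s,s')$ lies in one piece, then
\begin{equation}\label{eq:shadow}
\E_s\Bigl[\|x_{s'}-x_s\|^2+\frac12\sum_{s\le t<s'}q_t\Bigr]\le2q_s\,\E_s[s'-s]\enspace .
\end{equation}
\end{lm}
\begin{proof}
For every $\by$ known at time $t$, inequality~\eqref{eq:step} gives
\[
\E_t|\bu_t-\by|^2\le|\bw_t-\by|^2-\tfrac12q_t+2F_t(\by)\enspace .
\]
For (a), take $\by=(y,\dots,y)$. A synchronization lowers the squared distance to $\by$ by exactly $\delta(\bu_t)$. Sum over $t$ and take the infimum over $y$. For (b), take $\by=\by_t$. Within the piece $F_t(\by_t)\le q_s$. Moreover $Z_{t+1}\le|\bu_t-\by_t|^2$, because either both configurations are averaged or neither is.
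\end{proof}

By (a), at most $2\rho^2$ synchronizations in expectation find a divergence above the threshold. All others are false alarms of the local conditions. To count them, call a pair of times $a<b$ a \defemph{jump} if $\|x_b-x_a\|>1/2$. For an interval $I$, let $J(I)$ be the largest number of jumps $a_1<b_1\le a_2<b_2\le\cdots$ inside $I$. If a synchronization moves $r$ by at most $1/2$, then the violating learner is more than $1/2$ away from the average, and so $\delta(\bu_t)>1/(4k)$. Every other synchronization completes a jump that began when $r$ was last set. Therefore
\begin{equation}\label{eq:reduce}
\E V\le8k\rho^2+\E J([1,T+1])\enspace .
\end{equation}
We first bound the jumps without using the number of learners.

\begin{lm}\label{lm:crude}
Let $\sigma$ be a stopping time and let $\sigma'>\sigma$ be known at time $\sigma$. Suppose that $[\sigma,\sigma')$ lies in one piece and has at most $N$ rounds. With $Q=1+\E_\sigma\sum_{\sigma\le t<\sigma'}q_t$,
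\[
\E_\sigma J([\sigma,\sigma'))\lesssim Q\sqrt{\log_2(2N)}\enspace .
\]
\end{lm}
\begin{proof}
Put $g_t=\min\{1,q_t+1/N\}$ and cut the interval into phases. A phase that starts at $s$ has one round if $g_s=1$. Otherwise it is $[s,s')$, where $s'$ is the first $t>s$ such that $t=\sigma'$, or $g_t\le g_s/2$, or $\|x_t-x_s\|>1/8$. The weight of a phase is the sum of $q_t+1/N$ over its rounds. The expected total weight is at most $Q$, and for every phase $(s'-s)q_s$ is at most twice its weight. Let $d_j=\|x_{s'}-x_s\|$ be the displacement in phase $j$. By~\eqref{eq:shadow}, $\E_\sigma\sum_jd_j^2\le4Q$.

Call a phase exceptional if $g_s=1$, if $d_j>1/8$, or if it is the last one. The expected number of exceptional phases is at most $Q+256Q+1$. Every other phase halves $g_t\in[1/N,1]$, so at most $\log_2N$ of those occur in a row. Thus the expected number of phases is $\lesssim Q\log_2(2N)$, and Cauchy--Schwarz gives $\E_\sigma\sum_jd_j\lesssim Q\sqrt{\log_2(2N)}$.

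Every $x_t$ is within $1/8$ of the average model at the start of its phase. Each jump therefore accounts for more than $1/4$ of $\sum_jd_j$, and successive jumps use disjoint sets of terms. Hence $J\le4\sum_jd_j$.
\end{proof}

This argument pays a factor $\sqrt{\log N}$ whenever the average model leaves a small ball. The next lemma shows that on suitably short intervals such exits become rarer by a factor $k$. Single updates may be arbitrarily long. The key observation is that a long update triggers a synchronization, which at once divides its effect by $k$. Let $\theta=1/600$.

\begin{lm}\label{lm:exit}
Let $s$ be a stopping time and let $n$ be known at time $s$. Suppose that $[s,s+n)$ lies in one piece and $nq_s\le\theta$. For the shadow started at $s$, let $\kappa$ be the first $t\in[s,s+n)$ with $Z_t>1/64$, or $\kappa=\infty$ if there is none. Then
\[
\E_s\bigl[Z_\kappa\mathbf 1\{\kappa<\infty\}\bigr]\lesssim nq_s/k\enspace .
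\]
\end{lm}
\begin{proof}
For $t\in[s,s+n)$ put $b_{t,l}=q(z_{t,l},y_{t,l})$ and
\[
\alpha_t=\frac2k\sum_l\min\{b_{t,l},9\},\qquad\beta_t=\frac1k\sum_l\sqrt{b_{t,l}}\,\mathbf 1\{b_{t,l}>9\}\enspace .
\]
We claim that for $t<\kappa$,
\begin{equation}\label{eq:rec}
\sqrt{Z_{t+1}}\le\sqrt{Z_t+\alpha_t}+\beta_t\enspace .
\end{equation}
By~\eqref{eq:step}, the update increases the squared distance of learner $l$ from $y_{t,l}$ by at most $2b_{t,l}$.

Suppose first that round $t$ has no synchronization. The local conditions give $\|u_{t,l}-x_t\|\le2$ and $\|x_s-y_{t,l}\|\le2$, and $t<\kappa$ gives $\|x_t-x_s\|\le1/8$. So $\|u_{t,l}-y_{t,l}\|^2\le18$. The increase for learner $l$ is thus at most $2\min\{b_{t,l},9\}$, and $Z_{t+1}\le Z_t+\alpha_t$.

Suppose now that it has a synchronization. Write $\bu_t-\by_t=\ba+\ba'$, where $a'_l=\varphi(z_{t,l},y_{t,l})-y_{t,l}$ if $b_{t,l}>9$ and $a'_l=0$ otherwise. In the former case $\|a_l\|\le\|w_{t,l}-y_{t,l}\|$ by nonexpansiveness, and $\|a'_l\|\le\sqrt{b_{t,l}}$. Hence $|\ba|^2\le Z_t+\alpha_t$, and the average of $\ba'$ has norm at most $\beta_t$. Since $\sqrt{Z_{t+1}}$ is the norm of the average of $\ba+\ba'$, this proves~\eqref{eq:rec}.

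By induction on~\eqref{eq:rec} and the inequality $\sqrt A\le1/32+8A$, on the event $\kappa<\infty$ we have
\[
\sqrt{Z_\kappa}\le\Bigl(\sum_t\alpha_t\Bigr)^{1/2}+\sum_t\beta_t\le\frac1{32}+\frac1k\sum_{t,l}\psi(b_{t,l})\enspace .
\]
Here the sums run over all $n$ rounds, and $\psi(b)=16\min\{b,9\}+\sqrt b\,\mathbf 1\{b>9\}\le\min\{17b,49\sqrt b\}$. Since $F_t(\by_t)\le q_s$, we have $\frac1k\sum_{t,l}\E_t\psi(b_{t,l})\le17nq_s\le1/32$. Let
\[
M=\frac1k\sum_{t,l}\bigl(\psi(b_{t,l})-\E_t\psi(b_{t,l})\bigr)\enspace .
\]
Given the past, the $k$ terms of a round are independent. All summands are therefore orthogonal, and $\E_sM^2\le49^2nq_s/k$. On $\kappa<\infty$ we have $1/8<\sqrt{Z_\kappa}\le1/16+|M|$, and hence $Z_\kappa\le4M^2$.
\end{proof}

We now cut time into blocks to which Lemma~\ref{lm:exit} applies, and use Lemma~\ref{lm:crude} only after an exit.

\begin{thm}\label{thm:upper}
For every regular update rule and every sequence of distributions with at most $m$ pieces and hardness $H\le\rho^2\Delta$, where $\rho>0$, dynamic averaging satisfies
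\[
\E V\lesssim B:=k\rho^2+\rho\sqrt{m\Lambda}+\frac{\rho^2}{k}\sqrt\Lambda,\qquad\Lambda=\log_2\frac{2T}{m}\enspace .
\]
\end{thm}
\begin{proof}
Subdivide the pieces into at most $2m$ pieces of at most $N=\lceil T/m\rceil$ rounds each. Put
\[
\varepsilon=\rho^2/T,\qquad g_{\max}=\min\{\theta,\rho^2/m\},\qquad g_t=\min\{g_{\max},q_t+\varepsilon\}\enspace .
\]
Then $\log_2g_t$ ranges over an interval of length at most $\Lambda$.

\emph{Blocks.} We cut each piece into blocks $[s,s+n)$ whose length $n$ is known at time $s$. If $g_s=g_{\max}$, the block is \emph{high} and $n=1$. Otherwise $g_s=q_s+\varepsilon<\theta$. In that case let $n_0=\lfloor\theta/g_s\rfloor\ge1$ and $\mu_j=\E_sq_{s+j}+\varepsilon$. Let $n$ be the least $j\in[n_0]$ such that either $s+j$ lies beyond the piece, or it lies in the piece and $\mu_j\le g_s/2$. The block is called \emph{final} or \emph{falling}, respectively. If there is no such $j$, then~\eqref{eq:shadow} gives $\sum_{j=0}^{n_0}\mu_j\le4(n_0+1)g_s$. We can then choose $n\in[n_0/2,n_0]$ with $\mu_n\le8g_s$, and we call the block \emph{long}.

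Let the weight $\omega$ of a block be the sum of $q_t+\varepsilon$ over its rounds. The expected total weight is at most $5\rho^2$. In a block that is not high we have $\mu_j>g_s/2$ for all $0\le j<n$, so $ng_s\le2\E_s\omega$, and also $nq_s\le\theta$. In a high block $nq_s\le\omega$. Thus
\begin{equation}\label{eq:weight}
\E\sum_{\text{blocks}}nq_s\le10\rho^2\enspace .
\end{equation}

\emph{The number of blocks.} A high block has $\omega\ge g_{\max}$, and a long block has $\E_s\omega\ge n_0g_s/4\ge\theta/8$. So the expected number of high, long and final blocks is $\lesssim\rho^2+m$. Now consider a block that is not the last of its piece, as is the case for every falling block. By Jensen's inequality, $\E_s\log_2g_{s+n}-\log_2g_s$ is at most $-1$ if the block is falling and at most $3$ if it is long. It is at most $0$ if the block is high. Telescoping within each piece shows that the expected number of falling blocks is at most $2m\Lambda$ plus three times that of long blocks. In total, the expected number of blocks is $\lesssim\rho^2+m\Lambda$.

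Let $d_j=\|x_{s+n}-x_s\|$ be the displacement in block $j$. By~\eqref{eq:shadow} and~\eqref{eq:weight}, $\E\sum_jd_j^2\le20\rho^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:polygon}
\E\sum_jd_j\lesssim\rho\sqrt{\rho^2+m\Lambda}\le\rho^2+\rho\sqrt{m\Lambda}\enspace .
\end{equation}

\emph{Jumps.} For each block that is not high, define $\kappa$ as in Lemma~\ref{lm:exit}. If $\kappa<\infty$, call $[\kappa,s+n)$ the \emph{tail} of the block. Outside the tails, $x_t$ is within $1/8$ of the average model at the start of its block, where $T+1$ counts as the start of a block. As before, at most $4\sum_jd_j$ successive jumps have both ends outside the tails. At most two have exactly one end in a given tail. Hence
\[
J([1,T+1])\le4\sum_jd_j+\sum_{\text{tails }I}\bigl(2+J(I)\bigr)\enspace .
\]
For a tail $I$, the supermartingale of Lemma~\ref{lm:basic}(b) gives $\E_\kappa\sum_{t\in I}q_t\le2Z_\kappa+4\theta$. Since $Z_\kappa>1/64$, Lemma~\ref{lm:crude} yields $\E_\kappa[2+J(I)]\lesssim Z_\kappa\sqrt\Lambda$. By Lemma~\ref{lm:exit} and~\eqref{eq:weight}, the sum over all tails has expectation $\lesssim\rho^2\sqrt\Lambda/k$. Together with~\eqref{eq:polygon} and~\eqref{eq:reduce}, this proves the theorem.
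\end{proof}

For linear regression on a static distribution, the logarithm can be removed.

\begin{pr}\label{pr:affine}
If $m=1$, $H\le\rho^2\Delta$, and the updates are relaxed projections onto affine subspaces $\Gamma_z$, then $\E V\lesssim k\rho^2$.
\end{pr}
\begin{proof}
The expected loss of a single model is a nonnegative quadratic. It can be written as $F(x^*)+\ip{w-x^*}{A(w-x^*)}$ with $0\preceq A\preceq I$, and $\E\varphi(z,w)=w-A(w-x^*)$. Thus $v_t=x_t-x^*$ satisfies $v_{t+1}=v_t-Av_t+\xi_t$ with martingale differences $\xi_t$. Both $\E_t\|\xi_t\|^2$ and $\ip{v_t}{Av_t}$ are at most $q_t$.

Cut $[1,T+1]$ at the times when $r$ is set. Fix one resulting interval $[a,b]$ and one coordinate in an eigenbasis of $A$, with eigenvalue $\lambda$. In this coordinate put
\[
S^2=\lambda\sum_{a\le t<b}v_t^2,\qquad U=\max_{a\le t\le b}\Bigl|\sum_{a\le j<t}\xi_j\Bigr|\enspace .
\]
By Cauchy--Schwarz, $|v_t-v_{t'}|\le S+2U$ for $t,t'\in[a,b]$ with $\lambda|t-t'|\le1$. If $\lambda(b-a)>1$, then the first and the last $\lfloor1/\lambda\rfloor$ times of $[a,b)$ each include one with $v_t^2\le2S^2$, so $|v_a|,|v_b|\le3S+2U$. In either case $(v_b-v_a)^2\lesssim S^2+U^2$.

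Sum over coordinates and intervals, and apply Doob's $L^2$ inequality to $U$. The squared moves of $r$ then have expected sum $\lesssim\E\sum_tq_t\le4\rho^2$. So $\lesssim\rho^2$ synchronizations move $r$ by more than $1/2$ in expectation. The others are counted as in~\eqref{eq:reduce}.
\end{proof}

\section{A Matching Lower Bound for Passive Aggressive Updates}
Proposition~\ref{pr:affine} shows that the long quadratic trajectories of~\citet{gupta2021} cannot force many synchronizations. We need a trajectory that turns into new directions again and again while hardly approaching the target. Such spirals underlie the counterexamples to norm convergence of~\citet{baillon1978} for gradient flows and of~\citet{hundal2004} for alternating projections. We use a finite spiral that can be followed with randomly drawn half-spaces in time $2^{\bigO(n)}$ and that forces order $\sqrt n$ synchronizations.

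Let $\nu=10^{-4}$ and $n\ge1$. Since the Gaussian kernel is positive definite, there are $p_0,\dots,p_n\in\R^{n+1}$ with
\[
\ip{p_i}{p_j}=\exp\Bigl(-\frac\nu n\bigl((i-j)^2+i+j\bigr)\Bigr)\enspace .
\]
We call these points the \defemph{spiral}. Note that $\|p_0\|=1$. For $i\in[n]$ put $v_i=p_i-p_{i-1}$ and $\Gamma_i=\{w:\ip{v_i}{w}\ge0\}$. A direct computation gives
\[
\ip{v_i}{p_j}=\ip{p_i}{p_j}\bigl(1-e^{-2\nu(j-i)/n}\bigr)\enspace .
\]
Hence $\Gamma_i$ contains $0$ and every $p_j$ with $j\ge i$. Moreover $\ip{v_i}{p_i}=0$, so that $0<\|v_i\|^2=\|p_{i-1}\|^2-\|p_i\|^2\le\alpha^2:=2\nu/n$. Finally,
\begin{equation}\label{eq:far}
\|p_i-p_j\|^2\ge2(1-e^{-1})\|p_i\|\|p_j\|>1\qquad\text{if }|i-j|\ge100\sqrt n\enspace .
\end{equation}

\begin{lm}\label{lm:track}
Let $k$ points start at $Rp_0$, where $R>0$. In each round, every point is projected onto a freshly drawn $\Gamma_j$ or left unchanged. Afterwards the points may be averaged, according to any non-anticipating rule. Suppose that the rounds form consecutive stages $0,1,\dots,n$, of which stage $0$ may be empty, and that
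\begin{enumerate}
\item[(i)] in each of the $N_i\ge1$ rounds of stage $i\ge1$, the probability of drawing $\Gamma_i$ is $1/(2N_i)$, and
\item[(ii)] for $0\le i\le j$, the probabilities of drawing $\Gamma_j$ in the rounds of stage $i$ sum to at most $2^{i-j}$.
\end{enumerate}
Then with probability at least $3/4$, for all $i$ the average at the end of stage $i$ is within $R/4$ of $Rp_i$.
\end{lm}
\begin{proof}
The sets $\Gamma_j$ are cones, so we may take $R=1$. Let a guide point $y$ rest at $p_0$ during stage $0$ and advance by $v_i/N_i$ at the start of each round of stage $i\ge1$. We bound the drift of the mean squared distance $Y$ of the $k$ points from the guide. Averaging does not increase $Y$.

Consider a round of stage $i\ge1$ and a point $w$ with $d=\dist(w,\Gamma_i)$. Let $y'$ be the advanced guide. Since $\ip{v_i}{y'}\le0$,
\[
\|w-y'\|^2-\|w-y\|^2\le\frac2{N_i}\ip{y'-w}{v_i}\le\frac{2\alpha d}{N_i}\enspace .
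\]
Now apply~\eqref{eq:step} with the comparison point $y'$. By (i), the term $-\frac12q(z,w)$ has expectation at most $-d^2/(4N_i)$. Since $2\alpha d-d^2/4\le4\alpha^2$, these two contributions total at most $4\alpha^2/N_i$ per round.

It remains to bound the term $2q(z,y')$. During stage $i\ge0$ the guide lies in $\Gamma_j$ for $j<i$, and it is within $(j-i+1)\alpha$ of $p_j\in\Gamma_j$ for $j\ge i$. By (ii), the expectations of this term sum over the stage to at most $2\alpha^2\sum_{h\ge0}(h+1)^22^{-h}=24\alpha^2$.

So the conditional drifts of $Y$ are bounded by nonnegative deterministic numbers with sum at most $28(n+1)\alpha^2\le112\nu$. Adding to $Y$ the part of this sum that belongs to future rounds gives a nonnegative supermartingale. By the maximal inequality, $Y$ ever exceeds $1/16$ with probability at most $16\cdot112\nu<1/4$.
\end{proof}

Suppose that the points in Lemma~\ref{lm:track} are the components of the local models in some subspace, that $R\ge4$, and that the conclusion of the lemma holds. By~\eqref{eq:far}, the average model moves by more than $2$ over any $\lceil100\sqrt n\rceil$ consecutive stages among $1,\dots,n$. Without a synchronization it would remain within distance $1$ of $r$. Therefore
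\begin{equation}\label{eq:gain}
\text{stages $1,\dots,n$ contain at least $\sqrt n/101-1$ synchronizations.}
\end{equation}

\begin{thm}\label{thm:lower}
There is an absolute constant $\rho_0$ such that the following holds for all $k\ge1$, $\Delta>0$, $\rho\ge\rho_0$, $T\ge(k\rho)^{10}$ and $m\in[T]$. There is a realizable problem with at most $m$ pieces and $H\le\rho^2\Delta$ on which dynamic averaging with passive aggressive updates satisfies $\E V\gtrsim B$.
\end{thm}
\begin{proof}
It suffices to attain each of the three terms of $B$, or to show that it is dominated by another. In all instances $\|w_1\|\le\rho$ and every half-space contains $0$. Thus $H\le\rho^2$, and all models stay in the ball of radius $\rho$ around $0$. Any probability that we leave unassigned goes to a half-space containing this ball, which has no effect.

\emph{The term $\rho\sqrt{m\Lambda}$.} Put
\[
G=\lfloor\rho^2/16\rfloor,\qquad b=\lfloor\log_2(\lfloor T/m\rfloor+1)\rfloor\gtrsim\Lambda,\qquad n=\lfloor mb/G\rfloor\enspace .
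\]
If $\sqrt n<202$, then $m\Lambda\lesssim\rho^2$ and the term is dominated by $k\rho^2$. Otherwise take $G$ copies of the spiral in orthogonal subspaces, and let $w_1$ have the component $4p_0$ in each. List the $Gn\le mb$ half-spaces in order, copy after copy, and assign them to successive pieces in groups of $b$. A piece has $2^b-1$ rounds, except that the last one used is extended to time $T$. Within a piece, the $i$-th of its half-spaces is drawn with probability $2^{-i}$, and its stage consists of the rounds $2^{i-1},\dots,2^i-1$ of the piece.

For each copy, let stage $0$ consist of all rounds before its first stage. Condition (i) is immediate, and so is (ii) for $i\ge1$. For $i=0$, suppose that $\Gamma_1$ of the copy is the $a$-th half-space of its piece. Then $\Gamma_j$ can be drawn in fewer than $2^{a-1}$ rounds of stage $0$, each time with probability at most $2^{-(a+j-1)}$. This gives (ii). Different copies have disjoint stages $1,\dots,n$, so Lemma~\ref{lm:track} and~\eqref{eq:gain} yield
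\[
\E V\ge\tfrac34G\bigl(\sqrt n/101-1\bigr)\gtrsim\rho\sqrt{m\Lambda}\enspace .
\]

\emph{A static instance for the other two terms.} Put $M=\lceil\sqrt T\rceil$ and $n=\lfloor\frac18\log_2T\rfloor$. Let $W$ be the orthogonal sum of the line through a unit vector $e_0$ and of $M$ subspaces $W_1,\dots,W_M$, each carrying a copy of the spiral. Let $w_1=\rho e_0$, so that all copies begin at rest in $0$. For a parameter $\eta\in[16/\rho,1]$, the \defemph{kick} of type $j$ is the half-space
\[
\bigl\{w:\ip{p_0^{(j)}-\eta e_0}{w}\ge0\bigr\}\enspace ,
\]
where $p_0^{(j)}$ is the first point of copy $j$. Put $K=\lceil k/(2\eta^2)\rceil\le k\rho^2\le T^{1/5}$. An input is a kick of uniformly random type with probability $\zeta=60K/(kT)$. The half-space $\Gamma_i$ of each copy has probability $2^{-i}/(2M)$. We take $\rho_0$, and hence $T$, large enough that $\zeta\le1/2$ and that the estimates below hold.

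For $i\in[K]$, let $A_i$ be the event that the $i$-th kick occurs in a round $t_i\le T/2$, and that all kicks up to the end of that round have distinct types and distinct rounds. The number of kicks in the first $\lfloor T/2\rfloor$ rounds is binomial with mean at least $20K$. By Chebyshev's inequality it is below $K$ with probability at most $1/10$. The expected number of pairs of kicks that share a round or a type is at most $1800K^2(1/T+1/M)\le1/4$. Hence $\Pr(A_i)\ge1/2$.

We claim that on $A_i$, each of the first $i$ kicks triggers a synchronization, and that just before it all learners have the same $e_0$-coordinate $h\ge\rho/2$. Indeed, before the first kick of type $j$ all components in $W_j$ are zero. The kick therefore moves the learner who draws it by
\[
\frac{\eta h}{1+\eta^2}\bigl(p_0^{(j)}-\eta e_0\bigr)\enspace .
\]
This vector has length at least $\eta\rho/4\ge4$, so the local condition is violated. After averaging, all learners have a common $e_0$-coordinate of at least $h(1-\eta^2/k)$. Only kicks change this coordinate, and $(1-\eta^2/k)^{K-1}\ge1/2$. The claim follows by induction. After the averaging, every learner also has the component $Rp_0^{(j)}$ in $W_j$, where
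\begin{equation}\label{eq:radius}
R=\frac{\eta h}{k(1+\eta^2)}\ge\frac{\eta\rho}{4k}\enspace .
\end{equation}

\emph{The term $k\rho^2$.} Take $\eta=16/\rho$. By the claim, $\E V\ge K/2\ge k\rho^2/1024$.

\emph{The term $\rho^2\sqrt\Lambda/k$.} If $\rho<16k$, this term is dominated by $\rho\sqrt{m\Lambda}$. If $\sqrt n<202$, it is dominated by $k\rho^2$. Otherwise take $\eta=16k/\rho$. Then $K\ge\rho^2/(512k)$, and $R\ge4$ in~\eqref{eq:radius}.

Condition on a history up to the end of round $t_i$ for which $A_i$ holds, and let $j$ be the type of the $i$-th kick. Divide the following rounds into stages of lengths $N_a=2^aM$, $a\in[n]$, with an empty stage $0$. This window has at most $4T^{5/8}\le T/2$ rounds and satisfies (i) and (ii). Apply Lemma~\ref{lm:track} to the auxiliary process in $W_j$ that receives the same inputs as the learners and is averaged in the same rounds, but ignores all further kicks. The window contains a kick with probability at most $4k\zeta T^{5/8}\le1/4$. If it contains none, the auxiliary process agrees with the true components in $W_j$.

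So with conditional probability at least $1/2$, the window is free of kicks and contains the synchronizations promised by~\eqref{eq:gain}. Kick-free windows that follow different kicks are disjoint. Hence
\[
\E V\ge\frac K4\bigl(\sqrt n/101-1\bigr)\gtrsim\frac{\rho^2}{k}\sqrt\Lambda\enspace .\qedhere
\]
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together show that the worst case is $\Theta(B)$. For fixed $k$ and $\rho$, it grows from $\Theta(\sqrt{\log T})$ on a static distribution to $\Theta(\sqrt T)$ under arbitrary drift. The static rate already occurs in dimension $\bigO(\log T)$, by the first instance above.

\citet{kamp2019} call a protocol adaptive if its communication is linear in $k$ and in the serial loss bound. For realizable problems the serial bound on the squared hinge loss does not depend on $T$. By Theorem~\ref{thm:lower}, dynamic averaging is not adaptive for this loss uniformly in the dimension, even on a static distribution. This does not conflict with their theorem, which requires the loss to dominate the length of an update rather than its square.

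\section{Conclusion}
The worst-case number of synchronizations of dynamic averaging has three sources. The learners disperse, which costs $k\rho^2$. They drift together along a curved path, which costs $\rho\sqrt{m\Lambda}$. Rare inputs restart this drift, which costs $\rho^2\sqrt\Lambda/k$ and is the only contribution that decreases with more learners. For a given hardness, the entire dependence on the horizon is due to false alarms of the local conditions.

Our bounds concern communication only and make no claim about retaining the loss of a centralized learner. On noisy data $H$ itself grows with $T$, and Theorem~\ref{thm:upper} need not improve on~\eqref{eq:old} for every instance. It remains open to determine the exact rate for horizons below a polynomial in $k\rho$, and for learners with different input distributions.

\end{document}
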